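# The Prefix-Linear Payoffs That Guarantee Weak SPEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak subgame-perfect equilibria (weak SPEs) exist in every turn-based game on a finite graph with prefix-independent payoffs. Brice's weak negotiation function applies to the larger class of prefix-linear payoffs, where a common past may change the values of two plays but not their order. We determine which prefix-linear payoff functions guarantee a pure weak SPE on every finite graph, when each player has their own colouring of the edges.

The criterion consists of three patterns of inequalities on ultimately periodic words. For every tuple of prefix-linear payoff functions, either some game with at most two branching vertices has no weak SPE, or every game has a *finite-memory* weak SPE. In particular, weak SPEs can fail to exist in two-player total-payoff games, and when a mean-payoff player faces a discounted-sum player.

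A quantitative version of the proof shows that turn-based discounted-sum games with rational data, written in binary, have exact pure SPEs with exponential memory. Exponential memory is sometimes necessary. Polynomial memory suffices when the discount factors are unit fractions.

## 1. Introduction

**Weak SPEs.** In a subgame-perfect equilibrium (SPE), no player has a profitable deviation after any history. Infinite games may have no SPE, even on very small graphs [16]. Weak SPEs [5] only have to resist deviations that change finitely many decisions. Bruyère, Le Roux, Pauly and Raskin proved that they exist, with finite memory, whenever the graph is finite and the payoffs are prefix-independent [7].

**Prefix-linear games.** Brice [3] recently adapted the negotiation function of [4] to weak SPEs. Under a steadiness assumption, its fixed points describe the weak SPE outcomes of *prefix-linear* games, a class that also contains discounted-sum and total-payoff games. The existence theorem that he derives concerns mean-payoff games, and its proof uses prefix-independence. This suggests a question: *which prefix-linear payoffs guarantee that a weak SPE exists?*

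**What is known.** Besides prefix-independence, two general conditions are known to suffice. One is that the payoffs take finitely many values [7, 9]. The other is that they are continuous [11], which gives no control on memory. Quantitative reachability games are handled in [5]. Bounded semicontinuous payoffs of infinite range are in general only guaranteed approximate equilibria [9, 15]. None of these conditions is necessary.

**The criterion.** Let $f$ be a payoff function on infinite words. Let $u$ range over nonempty finite words, and $x,y$ over ultimately periodic words. We say that:

- $f$ *rewards delay* if $f(x)<f(ux)$ for some $u,x$;
- $f$ *has a cliff* if, for some $u,x,y$, we have $f(u^\omega)<f(y)<f(u^nx)$ for all $n\ge 0$;
- $f$ *procrastinates* if $f(u^\omega)<f(x)<f(ux)$ for some $u,x$.

Give each player a prefix-linear payoff function, and let the graph and each player's edge colours vary. We prove that a weak SPE can fail to exist in exactly two situations: one player's function procrastinates, or one player's function rewards delay while another player's has a cliff. In all other cases, every finite game has a finite-memory weak SPE. No steadiness, boundedness or measurability is assumed.

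The result is in the spirit of Gimbert and Zielonka's theorem, which reduces positional determinacy to one-player games [12]. Here, two players and two branching vertices suffice to test existence.

**Contributions and structure.** Section 2 fixes the notation. Section 3 runs the weak negotiation on finite sets of plays, and takes a limit of those runs. Section 4 uses that limit to prove an existence theorem for individual prefix-linear games (Theorem 4.4). Section 5 deduces the criterion (Theorem 5.1). Section 6 bounds the memory of SPEs in discounted-sum games (Theorems 6.1 and 6.2).

## 2. Background

### 2.1 Games and strategies

**Games.** A *game* consists of a finite set $\Pi$ of players, a finite directed graph $(V,E)$ without dead ends, a partition $(V_i)_{i\in\Pi}$ of $V$ into possibly empty sets, and payoff functions $(\mu_i)_{i\in\Pi}$. *Plays* are infinite paths and *histories* are finite paths. Each $\mu_i$ maps plays to a totally ordered set, for instance $\mathbb R\cup\{\pm\infty\}$.

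We write $\pi_{\ge n}$ for the suffix of $\pi$ from position $n$. A play counts as one of its own suffixes. For a set $P$ of plays, $P(v)$ is the set of those that start in $v$.

If $\pi$ and $\pi'$ start in the same vertex $v\in V_i$, we write $\pi\prec\pi'$ for $\mu_i(\pi)<\mu_i(\pi')$. We define $\preceq$ and $\sim$ likewise. These symbols always express the preference of *the player who controls the first vertex*.

**Definition 2.1 (Prefix-linear game [14]).** A game is *prefix-linear* if
$$\mu_i(\pi)<\mu_i(\pi')\iff\mu_i(h\pi)<\mu_i(h\pi')$$
for every player $i$, all plays $\pi,\pi'$ with the same first vertex, and every $h$ such that $h\pi$ is a play.

**Lassos.** A *simple lasso* is a play $hc^\omega$ such that no vertex is repeated in $hc$. Let $\Omega_n$ be the set of plays $\pi$ such that $\pi_{\ge n}$ is a simple lasso, and let $\Omega=\bigcup_n\Omega_n$.

The sets $\Omega_n$ are finite, suffix-closed and increasing. A play of $\Omega_n$ has at most $n+|V|$ distinct suffixes. Prepending an edge to it gives a play of $\Omega_{n+1}$.

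**Strategies.** All strategies are pure. Given an initial vertex, a *strategy profile* $\bar\sigma$ maps each history $hv$ from that vertex to a successor of $v$. The decisions at $V_i$ form the strategy of player $i$. We write $\langle\bar\sigma_{|hv}\rangle$ for the play from $v$ that $\bar\sigma$ generates after $hv$. For the one-vertex history, this play is the *outcome* of $\bar\sigma$.

The profile has *memory $M$* if some deterministic automaton with $M$ states reads the edges of histories so that $\bar\sigma(hv)$ depends only on $v$ and on the state reached.

### 2.2 Equilibria

A profile is an *SPE* if there is no history after which a player can increase their payoff by changing their strategy. It is a *weak SPE* if this holds for changes that affect finitely many histories.

For weak SPEs, it suffices to consider changes of a single decision ([5]; see [7, Proposition 1]). In a prefix-linear game, $\bar\sigma$ is therefore a weak SPE if and only if
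$$v\langle\bar\sigma_{|hvw}\rangle\preceq\langle\bar\sigma_{|hv}\rangle\quad\text{for every history } hvw.\tag{1}$$

## 3. Negotiation on finitely many plays

In this section and the next, we fix a prefix-linear game.

### 3.1 Stable sets

**Definition 3.1 (Stable set).** A set $P$ of plays is *stable* if it is suffix-closed and, for every edge $vw$ and every $\chi\in P(v)$, there is $\xi\in P(w)$ with $v\xi\preceq\chi$.

**Lemma 3.2.**

1. If $\bar\sigma$ is a weak SPE, the plays $\langle\bar\sigma_{|h}\rangle$ form a stable set.
2. If $P\subseteq\Omega_N$ is stable, every $\pi\in P$ is the outcome of a weak SPE with memory at most $(|E|+1)(N+|V|)$.

*Proof.* The first point follows from (1).

For the second, consider an edge $vw$ with $P(v)\neq\emptyset$. Applying stability to a minimal element of $P(v)$ gives $\xi^{vw}\in P(w)$ such that $v\xi^{vw}\preceq\chi$ for all $\chi\in P(v)$.

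The automaton stores a play from the current vertex, initially $\pi$, and the profile follows that play. When the edge $vw$ is read in state $\chi$, the new state is $\chi_{\ge1}$ if $w=\chi_1$, and $\xi^{vw}$ otherwise. Every state is a suffix of $\pi$ or of some $\xi^{vw}$, which gives the bound. Every state belongs to $P$, which gives (1). ∎

### 3.2 Bounded negotiation

The weak negotiation function [3] is defined, for $v\in V_i$, by
$$\mathsf{wnego}(\lambda)(v)=\max_{vw\in E}\ \inf_{\xi\in\lambda\mathsf{Cons}(w)}\mu_i(v\xi).$$
Here $\lambda\mathsf{Cons}(w)$ is the set of plays from $w$ in which every suffix, starting in some $u\in V_j$, gives player $j$ at least $\lambda(u)$. We restrict this operation to $\Omega_N$ and apply it to one payoff value at a time.

**The procedure.** Start with $P=\Omega_N$. While $P$ is not stable, perform the following step.

1. Choose an edge $vw$ such that $P(v)\ne\emptyset$ and the minimal elements $\chi$ of $P(v)$ satisfy $\chi\prec v\xi$ for all $\xi\in P(w)$.
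2. *Reject* all those minimal elements, with *reason* $vw$.
3. Delete from $P$ every play that has a rejected suffix.

The set $P$ stays suffix-closed, so a suitable edge exists whenever $P$ is not stable. The procedure ends with a stable set, possibly empty. We call it the *bounded negotiation on $\Omega_N$*. The next definition lists the properties of a run that we need.

**Definition 3.3 (Record).** Let $X\subseteq\Omega$ be suffix-closed. A *record over $X$* is a set $D\subseteq X$ of *rejected* plays. Each $\chi\in D$ has a *date* $t(\chi)$ in some totally ordered set, and a *reason* $e(\chi)$, which is an edge leaving its first vertex. For all $\chi,\chi'\in D$, we require:

- **(R1)** No suffix of $\chi$ is rejected strictly before $t(\chi)$.
- **(R2)** If $e(\chi)=vw$, and no suffix of $\xi\in X(w)$ is rejected strictly before $t(\chi)$, then $\chi\prec v\xi$.
- **(R3)** If $t(\chi)=t(\chi')$, then $\chi$ and $\chi'$ have the same first vertex and the same reason, and $\chi\sim\chi'$.
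- **(R4)** If $t(\chi)<t(\chi')$ and the two plays have the same first vertex, then $\chi\prec\chi'$.

The bounded negotiation produces a record over $\Omega_N$, whose dates are the step numbers.

### 3.3 Passing to the limit

**Lemma 3.4.** Let $v_0\in V$. Assume that no finite stable subset of $\Omega$ contains a simple lasso from $v_0$. Then there is a record over $\Omega$ in which every simple lasso from $v_0$ has a rejected suffix.

*Proof.* Let $(D_N,t_N,e_N)$ be the record of a bounded negotiation on $\Omega_N$. By assumption, every simple lasso from $v_0$ has a suffix in $D_N$.

Fix a non-principal ultrafilter on $\mathbb N$. Say that a property holds for *most* $N$ if it holds on a set of the ultrafilter. Let $D$ be the set of plays that belong to $D_N$ for most $N$. For $\chi\in D$, let $e(\chi)$ be the edge that equals $e_N(\chi)$ for most $N$. Let $t(\chi)$ be the class of $(t_N(\chi))_N$ in the ultrapower of $\mathbb N$. Thus $t(\chi)\le t(\chi')$ if and only if $t_N(\chi)\le t_N(\chi')$ for most $N$.

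Let $Y\subseteq\Omega$ be finite. For most $N$, we have $Y\subseteq\Omega_N$, and the $N$-th record agrees with $(D,t,e)$ on $Y$: it has the same rejected plays, the same reasons and the same order of dates.

Each instance of (R1)–(R4) involves only finitely many plays, because plays of $\Omega$ have finitely many suffixes. So does the statement that a given simple lasso has a rejected suffix. All these statements therefore hold for $(D,t,e)$. ∎

The dates of this record need not be well-ordered, so we cannot reason by induction on time. Section 4 uses induction on a set of vertices instead.

### 3.4 Antecedents

Stable sets are a form of the self-generating sets of Abreu, Pearce and Stacchetti [2]. Using one fixed punishment per deviation, as in Lemma 3.2, is the idea of Abreu's simple penal codes [1]. Iterated elimination of plays or payoffs underlies [4, 5, 7, 10].

Two ideas of the next section are also borrowed. That a best successor preserves the surviving plays is an invariant of [7]. Prepending a cycle of best successors to a surviving play is the main step of Brice's existence proof [3, Section 6]. The new ingredients are the limit record, the induction that handles it, and the obstruction that it produces.

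## 4. The existence of finite-memory weak SPEs

### 4.1 Obstructions

**Definition 4.1 (Obstruction).** An *obstruction* consists of a simple cycle $c=c_0\dots c_{\ell-1}$, a nonempty suffix $h=c_m\dots c_{\ell-1}$ of it, and plays $\chi\in\Omega(c_0)$ and $\psi\in\Omega(c_m)$, such that
$$\chi\prec c\chi\qquad\text{and}\qquad hc^\omega\prec\psi\prec hc^n\chi\quad\text{for all }n\ge0.$$

The owner of $c_0$ gains from going once more around the cycle. For the owner of $c_m$, any finite number of turns is better than $\psi$, and turning forever is worse.

### 4.2 Active edges

Fix a record over $\Omega$. A *stage* is a downward-closed set $S$ of dates. A play is *rejected in $S$* if it is rejected at a date in $S$. A play of $\Omega$ is *alive at $S$* if none of its suffixes is rejected in $S$.

An edge $vw$ is *active at $S$* if, for every play $\chi$ from $v$ rejected in $S$, some play rejected in $S$ at a date at least $t(\chi)$ has reason $vw$. If $vw$ is not active, a play $\chi$ for which this fails is a *witness against $vw$*.

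**Lemma 4.2.** Let $S$ be a stage.

1. Every vertex has an outgoing edge that is active at $S$.
2. If $vw$ is active at $S$ and $\xi\in\Omega(w)$ is alive at $S$, then $v\xi$ is alive at $S$.

*Proof.* Suppose that no edge leaving $v$ is active. Choose a witness against each of them, and let $\chi$ be a latest of these witnesses. Then $\chi$ has reason $e(\chi)$ and is no earlier than the witness against $e(\chi)$, a contradiction.

For the second point, suppose that $v\xi$ is not alive. Since $\xi$ is alive, $v\xi$ itself is rejected in $S$. Hence some $\chi$ with reason $vw$ is rejected in $S$, no earlier than $v\xi$. Then (R3) and (R4) give $v\xi\preceq\chi$, whereas (R2) gives $\chi\prec v\xi$. ∎

### 4.3 Some active cycle survives

A set $B\subseteq V$ is *closed at $S$* if every edge that is active at $S$ and starts in $B$ also ends in $B$.

**Lemma 4.3.** Assume that the game has no obstruction. Let $S$ be a stage, and let $B\neq\emptyset$ be closed at $S$. Then $B$ contains a simple cycle $c$ whose edges are active at $S$ and such that $c^\omega$ is alive at $S$.

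*Proof.* We use induction on $|B|$, for all stages simultaneously. If no play starting in $B$ is rejected in $S$, we follow active edges until a cycle closes, and that cycle works.

Otherwise, choose a finite nonempty set $F$ of plays that start in $B$ and are rejected in $S$, such that $F$ contains:

- a witness against each edge that starts in $B$ and is not active at $S$;
- every play $d^\omega$ that is rejected in $S$, where $d$ is a simple cycle in $B$.

Let $\chi\in F$ have the latest date $\tau$, and write $e(\chi)=vw$. Let $S^-\subseteq S$ be the stage of all dates strictly before $\tau$. By (R3), the plays of $F$ that do not start in $v$ are rejected in $S^-$. We obtain three facts.

**(i)** The edge $vw$ is active at $S$, and hence $w\in B$. Otherwise $F$ would contain a witness against $vw$, and $\chi$ would be no earlier than that witness.

**(ii)** An edge that starts in $B\setminus\{v\}$ and is active at $S^-$ is active at $S$. Otherwise its witness in $F$ would also be a witness at $S^-$.

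**(iii)** If $d$ is a simple cycle in $B$ and $d^\omega$ is rejected in $S$, then $t(d^\omega)\le\tau$. The inequality is strict unless $d$ starts in $v$.

**Case 1: $v$ is not reachable from $w$ through edges active at $S^-$.** Let $B'$ be the set of vertices reachable from $w$ through such edges, including $w$. It is closed at $S^-$. By (i) and (ii), it is contained in $B\setminus\{v\}$.

The induction hypothesis gives a simple cycle $c$ in $B'$ whose edges are active at $S^-$, with $c^\omega$ alive at $S^-$. Its edges are active at $S$ by (ii). The suffixes of $c^\omega$ are the plays $d^\omega$ with $d$ a rotation of $c$, so $c^\omega$ is alive at $S$ by (iii).

**Case 2: $v$ is reachable from $w$ through edges active at $S^-$.** This includes the case $w=v$. A shortest such path gives a simple cycle $c=c_0\dots c_{\ell-1}$ with $c_0=v$ and $c_1=w$, where we set $c_\ell=c_0$. All its edges other than $vw$ are active at $S^-$. By (i) and (ii), it lies in $B$ and all its edges are active at $S$. It remains to show that $c^\omega$ is alive at $S$.

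*Claim.* For $1\le k\le\ell$ and $n\ge0$, the play $c_k\dots c_{\ell-1}c^n\chi$ is alive at $S^-$. (For $k=\ell$, this play is $c^n\chi$.)

The play $\chi$ is alive at $S^-$ by (R1). It thus suffices to check that prepending an edge of $c$ preserves being alive at $S^-$. For edges other than $vw$, this is Lemma 4.2. For $vw$, let $\xi\in\Omega(w)$ be alive at $S^-$. Then $\chi\prec v\xi$ by (R2), so $v\xi$ is not rejected before $\tau$ by (R4). This proves the claim.

The claim with $k=1$ and $n=0$, together with (R2), gives
$$\chi\prec c\chi.\tag{2}$$

Suppose that $c^\omega$ is not alive at $S$. Among its suffixes rejected in $S$, take one with the earliest date. Write it $\gamma=hc^\omega$, with $h=c_m\dots c_{\ell-1}$ and $0\le m<\ell$. Its reason is not $c_mc_{m+1}$, since (R2) applied to $\xi=\gamma_{\ge1}$ would then give $\gamma\prec\gamma$.

There is a rejected play $\psi$ with reason $c_mc_{m+1}$ and with $t(\gamma)\le t(\psi)\le\tau$. Indeed:

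- if $m=0$, we can take $\psi=\chi$, by (iii);
- if $m\ne0$, then $\gamma$ is rejected in $S^-$ by (iii), and $\psi$ exists because $c_mc_{m+1}$ is active at $S^-$.

The plays $\gamma$ and $\psi$ have different reasons. Hence $t(\gamma)<t(\psi)$ by (R3), and $\gamma\prec\psi$ by (R4).

Finally, all dates strictly before $t(\psi)$ belong to $S^-$. We can therefore apply (R2) to $\psi$ and to the plays of the claim with $k=m+1$. This gives
$$hc^\omega\prec\psi\prec hc^n\chi\quad\text{for all } n\ge0.$$
Together with (2), this is an obstruction, a contradiction. ∎

### 4.4 Conclusion

**Theorem 4.4.** In a finite prefix-linear game without obstruction, there is, from every vertex, a finite-memory weak SPE whose outcome is a simple lasso.

*Proof.* Suppose that this fails at $v_0$. By Lemmas 3.2 and 3.4, there is a record over $\Omega$ in which every simple lasso from $v_0$ has a rejected suffix.

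Let $S$ be the stage of all dates, and let $B$ be the set of vertices reachable from $v_0$ through edges active at $S$. Lemma 4.3 gives a simple cycle $c$ in $B$ with $c^\omega$ alive at $S$. Follow a shortest active path from $v_0$ to $c$, and then turn around $c$ forever. This play is a simple lasso, and it is alive at $S$ by Lemma 4.2, a contradiction. ∎

## 5. A characterisation of the payoffs that guarantee weak SPEs

### 5.1 Statement and proof

Let $C$ be a nonempty set of colours. A function $f$ from $C^\omega$ to a totally ordered set is *prefix-linear* if $f(x)<f(y)\iff f(ux)<f(uy)$ for all $u\in C^*$ and $x,y\in C^\omega$.

Fix a finite tuple $\bar f=(f_i)_{i\in\Pi}$ of such functions, with colour sets $C_i$. An *$\bar f$-game* is a game with colourings $r_i:E\to C_i$ such that
$$\mu_i(\pi)=f_i\big(r_i(\pi_0\pi_1)\,r_i(\pi_1\pi_2)\cdots\big).$$
Every $\bar f$-game is prefix-linear. A vertex is *branching* if it has several successors. We use the three patterns defined in the introduction.

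**Theorem 5.1.** For a finite tuple $\bar f$ of prefix-linear payoff functions, the following are equivalent.

1. Every finite $\bar f$-game has, from every vertex, a finite-memory weak SPE whose outcome is a simple lasso.
2. Every finite $\bar f$-game has a weak SPE from every vertex.
3. Every finite $\bar f$-game with at most two branching vertices has a weak SPE from every vertex.
4. No $f_i$ procrastinates, and there are no distinct players $i,j$ such that $f_i$ rewards delay and $f_j$ has a cliff.

*Proof.* The implications 1 ⇒ 2 ⇒ 3 are immediate.

**Point 4 implies point 1.** By Theorem 4.4, it suffices to exclude an obstruction $(c,h,\chi,\psi)$. Suppose that there is one. Let $i$ control $c_0$, and let $j$ control $c_m$. The colours along plays of $\Omega$ form ultimately periodic words.

The relation $\chi\prec c\chi$ shows that $f_i$ rewards delay. Let $d$ be the rotation of $c$ that starts in $c_m$. Then $hc^\omega=d^\omega$ and $hc^n\chi=d^n(h\chi)$, so the other relations show that $f_j$ has a cliff. Point 4 therefore forces $i=j$.

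Prefix-linearity now turns $hc^\omega\prec h\chi$ into $\mu_i(c^\omega)<\mu_i(\chi)$. Since $\mu_i(\chi)<\mu_i(c\chi)$, the function $f_i$ procrastinates, which contradicts point 4.

To prove 3 ⇒ 4, we build a counterexample for each way in which point 4 can fail. An *exit* from a vertex is an edge to a lasso made of fresh non-branching vertices. An exit can carry any ultimately periodic word of colours for each player. Unspecified colours and owners are arbitrary. By Lemma 3.2, it suffices to show that no stable set contains a play from the initial vertex $a$.

We will use the fact that $f(x)<f(ux)$ implies
$$f(x)<f(ux)<f(u^2x)<\cdots.\tag{3}$$

**If $f_i$ procrastinates, point 3 fails.** Let $f_i(u^\omega)<f_i(x)<f_i(ux)$. Give player $i$ a vertex $a$, with a cycle coloured $u$ and an exit coloured $x$. Let $P$ be stable, with $P(a)\ne\emptyset$.

Turning forever is worse than exiting, so every play of $P(a)$ eventually exits. By suffix-closure, the play that exits immediately belongs to $P$. By (3), entering the cycle is strictly better than that play, whichever play of $P$ follows. This contradicts stability.

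**If $f_i$ rewards delay and $f_j$ has a cliff, with $i\ne j$, point 3 fails.** Let
$$f_i(x)<f_i(ux)\qquad\text{and}\qquad f_j(\tilde u^\omega)<f_j(y)<f_j(\tilde u^n\tilde x)\ \text{ for all }n\ge 0.$$
Replacing $u$ and $\tilde u$ by powers preserves these inequalities, so we may assume $|u|=|\tilde u|$. Take vertices $a\in V_i$ and $b\in V_j$, joined as follows.

| | colours for $i$ | colours for $j$ |
|---|---|---|
| path from $a$ to $b$ | $u$ | $\tilde u$ |
| path from $b$ to $a$ | $u$ | $\tilde u$ |
| exit from $a$ | $u^2x$ | $\tilde x$ |
| exit from $b$ | $x$ | $y$ |

Let $P$ be stable, with $P(a)\neq\emptyset$.

- From $b$, turning forever gives player $j$ the payoff $f_j(\tilde u^\omega)<f_j(y)$, so that play is not in $P$. By suffix-closure, every play of $P(a)\cup P(b)$ takes an exit.
- Going from $a$ to $b$ and exiting there gives player $i$ the payoff $f_i(ux)<f_i(u^2x)$, so that play is not in $P$. By suffix-closure, every play of $P(a)$ ends with the exit from $a$.
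- Hence moving from $b$ towards $a$ gives player $j$ a payoff $f_j(\tilde u^n\tilde x)>f_j(y)$, whichever play of $P$ follows. So the immediate exit from $b$ is not in $P$, and every play of $P(b)$ also ends with the exit from $a$.

By suffix-closure, the immediate exit from $a$ belongs to $P$. It gives player $i$ the payoff $f_i(u^2x)$. Moving towards $b$ gives $f_i(u^{n+2}x)$ for some $n\ge2$, whichever play of $P$ follows. By (3), this contradicts stability. ∎

The one-player example is folklore. The two-player example uses the graph of Solan and Vieille [16], with different payoffs: their game has no SPE, but it does have a weak SPE.

### 5.2 Consequences

A function that procrastinates rewards delay. It also has a cliff, since $f(u^\omega)<f(x)<f(u^n\,ux)$ for all $n\ge0$. The criterion thus simplifies when all players use the same function.

**Corollary 5.2.** Let $f$ be prefix-linear, and fix a number $k\ge2$ of players who all use $f$. Weak SPEs exist in all their finite games if and only if $f$ does not reward delay or has no cliff. Finite memory then suffices.

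The first alternative extends prefix-independence. The second extends continuity, and holds for every upper semicontinuous function.

For lower semicontinuous functions, weak SPEs are known to be SPEs [5, 9], which gives the following. We include the short argument. The set $C_i^\omega$ carries the product of the discrete topologies.

**Corollary 5.3.** If all the $f_i$ are prefix-linear and lower semicontinuous, with values in $\mathbb R\cup\{\pm\infty\}$, then Theorem 5.1 holds with SPEs in place of weak SPEs.

*Proof.* Suppose that after some history a player has a profitable deviation, which generates the play $\pi$. Deviating only along the first $n$ steps of $\pi$ is a finite deviation. The resulting plays converge to $\pi$, so this finite deviation is profitable for large $n$. Hence every weak SPE is an SPE. ∎

**Example 5.4.** Consider the classical payoffs below, with integer colours. The total payoff of a word is the limit inferior of its partial sums, taken in $\mathbb Z\cup\{\pm\infty\}$.

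| payoff | rewards delay | has a cliff |
|---|---|---|
| parity | no (prefix-independent) | no (only two values) |
| mean payoff | no (prefix-independent) | yes: $u=0$, $y=1^\omega$, $x=2^\omega$ |
| discounted sum | yes: $u=1$, $x=0^\omega$ | no (continuous) |
| total payoff | yes: $u=1$, $x=0^\omega$ | yes: $u=0$, $y=1\,0^\omega$, $x=2\,0^\omega$ |

None of them procrastinates. For total payoff, this is because $f(x)<f(ux)$ forces $f(u^\omega)=+\infty$.

Thus one total-payoff player and any number of parity players always have a finite-memory weak SPE. A mean-payoff player and a discounted-sum player may have no weak SPE, although each of these payoffs guarantees existence when everyone uses it.

Two total-payoff players may also have none. The proof gives the following game, with $a\in V_1$ and $b\in V_2$.

| edge | $ab$ | $ba$ | $az$ | $bz$ | $zz$ |
|---|---|---|---|---|---|
| rewards | $(1,0)$ | $(1,0)$ | $(2,2)$ | $(0,1)$ | $(0,0)$ |

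## 6. Memory in discounted-sum games

In a discounted-sum game, each player has a discount factor $\beta_i\in(0,1)$, and
$$\mu_i(\pi)=\sum_{k\ge0}\beta_i^k\,r_i(\pi_k\pi_{k+1}).$$
These games are known to have pure SPEs [11], randomised stationary equilibria [8], and finite-memory Nash equilibria [6]. In discounted repeated games, finite automata implement approximate SPEs [13].

Corollary 5.3 gives SPEs that are exact, pure and finite-memory, for arbitrary real data. Its proof uses an ultrafilter and provides no bound. We now replace the ultrafilter by a pigeonhole argument.

### 6.1 Upper bounds

Rational rewards can be scaled to integers. Let the rewards be integers of absolute value at most $R\ge1$. Write $\beta_i=p_i/q_i$, and let $q=\max_iq_i$.

**Theorem 6.1.** Such a game has, from every vertex, an SPE with memory at most $(|E|+1)(N+|V|)$, where
$$N\le\big(4q|V|\lceil\log_2(2Rq)\rceil+1\big)^{|E|}.$$
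If $p_i=1$ for every player $i$, one can take $N=|E|\big(3|V|+\lceil\log_2(4R)\rceil\big)$.

*Proof.* **Two estimates.** A play of $\Omega_n$ is periodic from position $n+|V|$, with some period $\ell\le|V|$. Its payoff for player $i$ becomes an integer when multiplied by $q_i^{n+|V|}(q_i^\ell-p_i^\ell)$. Two distinct payoffs of plays in $\Omega_n$ therefore differ by at least $q_i^{-(n+3|V|)}$.

On the other hand, if two plays share their first $n$ edges, their payoffs differ by at most $2R\beta_i^n/(1-\beta_i)$.

**Scales.** Choose integers $0=n_0<n_1<\dots<n_{|E|}=N$ such that, for all $i$ and all $1\le k\le|E|$,
$$\frac{2R\beta_i^{n_k}}{1-\beta_i}\le q_i^{-(n_{k-1}+3|V|)}.\tag{4}$$
We have $\beta_i^q\le1/2$ and $1/(1-\beta_i)\le q$. So we can take $n_k=K(n_{k-1}+1)$ with $K=4q|V|\lceil\log_2(2Rq)\rceil$, which gives $N\le(K+1)^{|E|}$. If all the $p_i$ equal $1$, we can take $n_k=n_{k-1}+3|V|+\lceil\log_2(4R)\rceil$.

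Run the bounded negotiation on $\Omega_N$. Weak SPEs are SPEs here, so by Lemma 3.2 it suffices to show that every vertex keeps a simple lasso. Suppose otherwise. Let $\theta$ be the first step after which some vertex has none, and let $P$ be the set of plays just before that step.

**Choosing successors.** For each $k$ and $v$, let $s_k(v)$ be the reason of the last rejection of a play of $\Omega_{n_k}(v)$ at a date at most $\theta$. If there is no such rejection, let $s_k(v)$ be any edge leaving $v$.

Let $E_k=\{s_k(v)\mid v\in V\}$. As $E_0\neq\emptyset$, there is $k$ with $1\le k\le|E|$ and
$$E_k\subseteq E_0\cup\dots\cup E_{k-1}.$$
Fix this $k$.

If $s_k(v)=vw$, $\xi\in P(w)$ and $v\xi\in\Omega_{n_k}$, then $v\xi\in P$. Indeed, otherwise $v\xi$ was rejected before $\theta$. The last play $\chi\in\Omega_{n_k}(v)$ rejected up to $\theta$ then satisfies $v\xi\preceq\chi$ by (R3) and (R4), and $\chi\prec v\xi$ by (R2).

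Every vertex still has a simple lasso in $P$. Prepending edges one at a time, we obtain for every $v$ a play $\zeta^v\in P(v)$ whose first $n_k$ edges follow $s_k$.

**The contradiction.** The plays that follow $s_k$ forever form a suffix-closed set of simple lassos, one from each vertex. By the choice of $\theta$, one of them is rejected at a date at most $\theta$. Let $\gamma$ be the earliest, and let $v\in V_i$ be its first vertex. Its reason is not $s_k(v)$, since (R2) would then give $\gamma\prec\gamma$.

By the choice of $k$, we have $s_k(v)=s_l(v)$ for some $l<k$. Since $\gamma\in\Omega_{n_l}(v)$, this edge is the reason of some $\psi\in\Omega_{n_l}(v)$ with $t(\gamma)\le t(\psi)\le\theta$. The reasons of $\gamma$ and $\psi$ differ, so $\gamma\prec\psi$ by (R3) and (R4). Moreover, $\psi\prec\zeta^v$ by (R2). Both $\gamma$ and $\psi$ lie in $\Omega_{n_{k-1}}$, so
$$\mu_i(\zeta^v)-\mu_i(\gamma)>\mu_i(\psi)-\mu_i(\gamma)\ge q_i^{-(n_{k-1}+3|V|)}.$$
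But $\zeta^v$ and $\gamma$ share their first $n_k$ edges, which contradicts (4). ∎

### 6.2 A lower bound

The general bound is $2^{\mathrm{poly}(s)}$, where $s$ is the bit-size of the game. The next result gives a lower bound that is exponential in $s$.

**Theorem 6.2.** For every integer $M\ge3$, there is a two-player discounted-sum game with three vertices, rewards in $\{-2,\dots,2\}$ and common discount factor $\beta=1-1/M$, in which every pure SPE needs memory at least $M/4$.

*Proof.* Take $a\in V_1$, $b\in V_2$ and a sink $z$. The game starts in $a$ and has the following edges.

| edge | $ab$ | $ba$ | $az$ | $bz$ | $zz$ |
|---|---|---|---|---|---|
| rewards | $(0,0)$ | $(0,0)$ | $(-1,2)$ | $(-2,1)$ | $(0,0)$ |

Let $P$ be the stable set of an SPE. We have $(ba)^\omega\prec bz^\omega$, and $abz^\omega\prec az^\omega$ because $\beta>1/2$. So neither $(ba)^\omega$ nor $abz^\omega$ is in $P$. Every play of $P(a)$ thus uses the edge $az$, and $az^\omega\in P$.

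By stability, some play of $P(b)$ gives player 1 at most $-1$ when it is preceded by $a$. Plays that use $az$ give strictly more, so $bz^\omega\in P$.

By stability again, $P$ contains a play $(ab)^kaz^\omega$ with $2\beta^{2k+1}\le1$. Since $\beta^{2k+1}\ge1-(2k+1)/M$, we get $k+1\ge M/4$.

The profile generates this play after some history. Its memory states at the $k+1$ visits to $a$ are pairwise distinct, since otherwise it would turn forever. ∎

## 7. Discussion

We have determined which prefix-linear payoff functions guarantee a weak SPE on every finite graph. Whenever they do, they also guarantee a finite-memory one. Prefix-independence and continuity each exclude one half of the same obstruction, which explains why mixing the two kinds of players can destroy existence.

Two questions remain open. First, the counterexamples of Theorem 5.1 choose each player's colours separately. If all players must read the same colouring, our condition is still sufficient, but we do not have an exact criterion. Second, Theorem 6.2 lets the discount factor approach $1$. For a fixed factor that is not a unit fraction, such as $2/3$, we do not know whether polynomial memory suffices.

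## References

[1] D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica* 56, 1988.

[2] D. Abreu, D. Pearce, E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58, 1990.

[3] L. Brice. The weak negotiation function. arXiv:2611.34442, 2026.

[4] L. Brice, J.-F. Raskin, M. van den Bogaard. Subgame-perfect equilibria in mean-payoff games. *Logical Methods in Computer Science* 19(4), 2023.

[5] T. Brihaye, V. Bruyère, N. Meunier, J.-F. Raskin. Weak subgame perfect equilibria and their application to quantitative reachability. *CSL*, 2015.

[6] T. Brihaye, J. De Pril, S. Schewe. Multiplayer cost games with simple Nash equilibria. *LFCS*, 2013.

[7] V. Bruyère, S. Le Roux, A. Pauly, J.-F. Raskin. On the existence of weak subgame perfect equilibria. *Information and Computation* 276, 2021. arXiv:1612.01402.

[8] A. M. Fink. Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University, Series A-I* 28, 1964.

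[9] J. Flesch, J. Kuipers, A. Mashiah-Yaakovi, G. Schoenmakers, E. Solan, K. Vrieze. Perfect-information games with lower-semicontinuous payoffs. *Mathematics of Operations Research* 35, 2010.

[10] J. Flesch, J. Kuipers, G. Schoenmakers, K. Vrieze. Subgame perfection in positive recursive games with perfect information. *Mathematics of Operations Research* 35, 2010.

[11] D. Fudenberg, D. Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. *Journal of Economic Theory* 31, 1983.

[12] H. Gimbert, W. Zielonka. Games where you can play optimally without any memory. *CONCUR*, 2005.

[13] E. Kalai, W. Stanford. Finite rationality and interpersonal complexity in repeated games. *Econometrica* 56, 1988.

[14] S. Le Roux, A. Pauly. Extending finite-memory determinacy to multi-player games. *Information and Computation* 261, 2018.

[15] R. Purves, W. Sudderth. Perfect information games with upper semicontinuous payoffs. *Mathematics of Operations Research* 36, 2011.

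[16] E. Solan, N. Vieille. Deterministic multi-player Dynkin games. *Journal of Mathematical Economics* 39, 2003.
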